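\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\toP}{\mathrel{\overset{p}{\longrightarrow}}}

\title{Stationary Polynomials and Quantile-Varying Slopes\\ in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a linear panel quantile model in which the intercept, the slopes, and the loading on a scalar individual effect are unknown functions of the quantile index. When the slopes vary, the residuals cannot be stationary. We show that certain polynomials in the outcome and the regressors still have time-invariant conditional means, and that with two periods these polynomials point identify all three coefficient functions. With light tails they also identify the distribution of the individual effect. No assumption is made about serial dependence, and the regressors may be predetermined. The coefficient functions may differ across periods; if they do not, a lagged outcome is allowed. We require an instrumental-variable rank condition, which is generic when the instruments are relevant, and a slope process that takes some value at only one quantile. Neither requirement can be dropped. Every moment of the slope process has a closed-form $\sqrt n$-consistent estimator, and a minimum-distance step consistently estimates the functions themselves. Finally, we show that the result stops at one effect. With individual location and scale effects, the slope at a given quantile is not identified from any finite number of periods.
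\end{abstract}

\noindent\textbf{Keywords:} panel data; quantile regression; fixed effects; factor loadings; predetermined regressors; identification.

\noindent\textbf{JEL classification:} C14, C21, C23.

\section{Introduction}

Quantile-specific slopes are hard to recover from a short panel because the individual effect can be neither estimated nor differenced away. \citet{kt2026a} examine a natural remedy. They start from the conditional quantile function $c(\tau)+X_{it}'\beta(\tau)+\rho(\tau)A_i$ and show that stationarity of its residuals forces $\beta(\cdot)$ to be constant. Their estimator accordingly targets a single location coefficient. This leaves open whether the specification they start from is identified with fixed $T$, once residual stationarity is given up and nothing is assumed about serial dependence.

We answer this question in a larger model. For two periods $t=1,2$ and all $\tau\in(0,1)$, let
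\begin{equation}
Q_\tau(Y_{it}\mid X_{it},Z_i,A_i)=c_t(\tau)+X_{it}'\beta_t(\tau)+\rho_t(\tau)A_i ,
\label{eq:model}
\end{equation}
where $A_i$ is an unobserved scalar and $Z_i$ is an observed vector of instruments. With strictly exogenous regressors, $Z_i$ is the whole regressor history, which may include further periods. With predetermined regressors, $Z_i$ is the history up to $X_{i1}$, and $X_{i2}$ may respond to $Y_{i1}$ and $A_i$ in an unspecified way. The choice $\rho_t\equiv1$ gives the additive model of \citet{koenker2004}. In general, \eqref{eq:model} has an interactive effect whose factor depends on both the period and the quantile.

Our starting point is a replacement for the stationary residual. For each $k$ there is a polynomial of degree $k$ in $(Y_{it},X_{it})$ whose conditional mean is $A_i^k$. Differencing these polynomials removes the individual effect. Their coefficients depend on the unknown functions in a complicated way, but they enter the resulting moment restriction linearly, so a linear instrumental-variable regression recovers them.

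The first and main contribution is to show that these regressions identify the whole model. Under a rank condition they determine the distribution of $\beta_t(U)$, where $U$ is uniform. If the slope process also takes some value at only one quantile, they determine $c_t(\cdot)$, $\beta_t(\cdot)$, $\rho_t(\cdot)$, and every conditional moment of $A_i$. Quantile variation in the slopes is thus a source of identification. It separates the permanent from the transitory component of the outcome, which the stationary location model cannot do \citep[Section 5.5]{kt2026a}.

The second contribution is estimation with fixed $T$. Each moment of the slope process is a polynomial in finitely many instrumental-variable coefficients, and so has an asymptotically normal closed-form estimator. Matching all the coefficients by minimum distance estimates the functions consistently.

The third contribution marks the limit of such results. If each individual has a location effect and a scale effect, as in \citet{mss2019}, no finite number of periods identifies the slope at a given quantile. This holds even when the true errors are independent over time, provided the researcher does not assume so.

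Earlier fixed-$T$ work on this model is of two kinds. One kind restricts one or two quantiles and obtains bounds. \citet{rosen2012} does so under restrictions on cross-period dependence. \citet{kt2026b} allow arbitrary dependence. They characterize sharp sets under strict exogeneity, including for the loading model at two quantiles, and give outer bounds for predetermined regressors. They obtain point identification in the additive model when regressor changes are unbounded and the composite residual has bounded width. We impose linearity at every quantile, which is stronger, and we need no large support.

The other kind models all quantiles and obtains point identification. \citet{canay2011} treats the additive model with conditionally independent ranks. \citet{ponomareva2011} identifies that model through a sequence of moments and also gives conditions, with continuous covariates, under which the effects may vary across quantiles. Closest in scope, \citet{ab2016} cover the loading model and its dynamic versions. Their argument builds on \citet{hs2008} and uses at least three periods, conditional independence over time, injectivity conditions, and restrictions on any feedback. We know of no earlier result that point identifies \eqref{eq:model} from two periods, or without a restriction on serial dependence, or under unspecified feedback. The estimators in \citet{galvao2011}, \citet{kgm2012}, and \citet{ahw2026} accommodate quantile-varying slopes by letting $T$ grow.

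Several of our tools have antecedents. At degree one, our restrictions are the differences of \citet{ah1981} and the quasi-differences of \citet{hnr1988}. At higher degrees they are instances of functional differencing \citep{bonhomme2012} and of the feedback-robust moments of \citet{bdg2026}, here with an infinite-dimensional parameter. Inverting a conditional expectation on polynomials is familiar from errors-in-variables models \citep{hnip1991}, and using one period's outcome as a proxy for the effect is the idea of \citet{deaner2018}. Recovering a coefficient distribution from its moments follows \citet{bh1992} and \citet{ponomareva2011}; see also \citet{bp2026}. The step that is particular to this paper is a positivity argument that passes from these moments to the coefficient functions and the latent effect.

Section \ref{sec:poly} constructs the polynomials, and Section \ref{sec:id} gives the identification theorem. Section \ref{sec:est} covers estimation, Section \ref{sec:two} treats two effects, and Section \ref{sec:conc} concludes. The Appendix contains all proofs.

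\section{Stationary polynomials}
\label{sec:poly}

\subsection{Notation and assumptions}

We drop the index $i$. The regressor $X_t\in\R^p$ excludes a constant, $U$ is uniform on $(0,1)$, and integrals of coefficient functions are over $\tau\in(0,1)$. Write $\theta_t=(c_t,\beta_t',\rho_t)'$ and $\theta=(\theta_1,\theta_2)$. A \emph{structure} is a value of $\theta$ together with a law of $(Y_1,Y_2,X_1,X_2,Z,A)$ under which, almost surely, \eqref{eq:model} holds for all $\tau$.

We treat two versions of the model together. The \emph{common} version imposes $\theta_1=\theta_2$. The \emph{period-specific} version does not.

\begin{assumption}[Moments and normalization]
\label{ass:mom}
For $t=1,2$:
\begin{enumerate}[label=(\alph*),nosep]
\item $X_t$ and $A$ have finite moments of all orders.
\item $\theta_t$ is left-continuous, and $\int\exp(\eta\|\theta_t\|)<\infty$ for some $\eta>0$.
\item $\int\rho_t^j\neq0$ for every integer $j\geq1$.
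\item $\int c_1=0$ and $\int\rho_1=1$.
\end{enumerate}
\end{assumption}

Part (c) holds whenever the loading is positive. Part (d) only fixes the origin and units of $A$.

\subsection{The moment restrictions}

Let $\mathcal P_k$ be the space of polynomials on $\R\times\R^p$ of total degree at most $k$. We call the first argument $y$ or $a$ according to whether it is evaluated at the outcome or at the effect. Define
\begin{equation}
(K_tP)(a,x)=\int_0^1P\{c_t(\tau)+x'\beta_t(\tau)+\rho_t(\tau)a,\;x\}\,d\tau .
\label{eq:K}
\end{equation}

\begin{lemma}[Stationary polynomials]
\label{lem:K}
Under Assumption \ref{ass:mom}, $K_t$ is a bijection of each $\mathcal P_k$ and commutes with multiplication by polynomials in $x$. For every polynomial $\varphi$ in $a$ alone,
\begin{equation}
\E\big[(K_t^{-1}\varphi)(Y_t,X_t)\mid X_t,Z,A\big]=\varphi(A),\qquad t=1,2 .
\label{eq:stationary}
\end{equation}
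\end{lemma}

The right side of \eqref{eq:stationary} does not depend on $t$. If $\beta_t$ is constant, $K_t^{-1}\varphi$ is a polynomial in the residual $y-x'\beta_t$. Otherwise it need not be a function of any residual, which is how it escapes the incompatibility theorem of \citet{kt2026a}.

Call a pair of polynomials $(P_1,P_2)$ \emph{admissible} if $P_1=P_2$ in the common version. In the period-specific version every pair is admissible. The distribution of the data determines the vector space
\[
\mathcal N_k=\big\{\text{admissible }(P_1,P_2)\in\mathcal P_k^2:\ \E[P_2(Y_2,X_2)-P_1(Y_1,X_1)\mid Z]=0\text{ a.s.}\big\}.
\]
The next assumption says that $\mathcal N_k$ contains only the pairs supplied by Lemma \ref{lem:K}.

\begin{assumption}[Polynomial rank]
\label{ass:rank}
If $(P_1,P_2)$ is admissible and $\E[P_2(A,X_2)-P_1(A,X_1)\mid Z]=0$ a.s., then $P_1=P_2$ and this polynomial does not involve $x$.
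\end{assumption}

\begin{proposition}[Observable form of the rank condition]
\label{prop:obs}
Under Assumption \ref{ass:mom}, Assumption \ref{ass:rank} holds if and only if $\dim\mathcal N_k=k+1$ for every $k$. In that case
\begin{equation}
\mathcal N_k=\{(K_1^{-1}\varphi,K_2^{-1}\varphi):\varphi\in\R[a],\ \deg\varphi\leq k\}.
\label{eq:N}
\end{equation}
\end{proposition}

At degree one, in the common version, the assumption is the usual requirement that the components of $\E[X_2-X_1\mid Z]$ be linearly independent. At each higher degree it is again a finite-dimensional rank condition. Section \ref{sec:rank} gives primitive conditions.

\section{Identification from two periods}
\label{sec:id}

\subsection{The main result}

The last assumption asks that the slope process single out one quantile.

\begin{assumption}[A separated slope value]
\label{ass:sep}
For at least one $t$ there is $\tau^*\in[0,1]$ at which $\theta_t$ has a finite limit $(c^*,\beta^{*\prime},\rho^*)'$ with $\rho^*\neq0$, and
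\[
\inf\{\|\beta_t(\tau)-\beta^*\|:|\tau-\tau^*|\geq\delta\}>0\qquad\text{for every }\delta>0 .
\]
\end{assumption}

Neither $t$ nor $\tau^*$ needs to be known. If $\theta_t$ is continuous and $\rho_t>0$, it suffices that one component of $\beta_t$ be strictly monotone. If continuity and positivity hold on $[0,1]$, it suffices that one component have a unique maximizer or minimizer.

\begin{theorem}[Fixed-$T$ point identification]
\label{thm:main}
Let a structure satisfy Assumptions \ref{ass:mom} and \ref{ass:rank}. Let a second structure of the same version, marked by tildes, satisfy Assumption \ref{ass:mom} and generate the same distribution of $(Y_t,X_t,Z)$ for each $t=1,2$.
\begin{enumerate}[label=(\roman*)]
\item For each $t$, $\wt\beta_t(U)$ and $\beta_t(U)$ have the same distribution.
\item If both structures satisfy Assumption \ref{ass:sep}, then
\[
\wt c_t(\tau)=c_t(\tau),\qquad \wt\beta_t(\tau)=\beta_t(\tau),\qquad \wt\rho_t(\tau)=\rho_t(\tau)
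\]
for all $\tau\in(0,1)$ and $t=1,2$. Moreover, $\wt A$ and $A$ have the same conditional moments of every order given $(X_t,Z)$. If $\E e^{\eta|A|}<\infty$ for some $\eta>0$, they have the same conditional distribution.
\item Suppose that in the first structure, for each $t$, $\theta_t$ is continuous, $\rho_t$ is bounded, and $Y_t$ has conditional support $\R$ given $(X_t,Z,A)$. Then the conclusions of (ii) hold if the first structure alone satisfies Assumption \ref{ass:sep}.
\end{enumerate}
\end{theorem}

The idea is as follows. By \eqref{eq:N}, the data reveal which polynomials are stationary, but not which function of $A$ each one estimates. Two equivalent structures therefore differ by an unknown linear map $L$ on $\R[a]$, with $\wt K_t=LK_t$. Because $L$ does not involve $x$, this identity can be conditioned on the value of the slope. Conditioning on the separated value removes all idiosyncratic randomness from the first structure and shows that $L$ preserves nonnegativity. By symmetry so does $L^{-1}$. Together with the normalization, this forces $L$ to be the identity.

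\begin{remark}[Serial dependence]
The theorem never uses the joint distribution of the two periods beyond the laws of $(Y_t,X_t,Z)$. This is why the dependence between the ranks, and the feedback from $Y_1$ to $X_2$, can be left unspecified. In a longer panel the theorem can be applied to any pair of periods.
\end{remark}

\begin{remark}[Discrete regressors]
Assumption \ref{ass:rank} excludes regressors with finite support, but strictly exogenous ones can be handled by conditioning. Add a term $B_t'\gamma_t(\tau)$ to \eqref{eq:model}, with $(B_1,B_2)$ discrete and included in $Z$. Within a cell $(b_1,b_2)$ the period-specific version holds with a shifted intercept. Suppose the theorem applies in the cells $(b_1,b_2)$ and $(b_1,\bar b_2)$. They share the normalization in Assumption \ref{ass:mom}(d), so the difference of their period-2 intercepts identifies $(b_2-\bar b_2)'\gamma_2(\tau)$.
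\end{remark}

\subsection{The rank condition}
\label{sec:rank}

Say that a random vector $V$ is \emph{polynomially complete} if no nonzero polynomial $P$ has $\E[P(V)\mid Z]=0$ a.s. This is much weaker than completeness. In particular, it can hold when $V$ consists of $A$ and all of $Z$.

\begin{proposition}[Sufficient conditions and genericity]
\label{prop:rank}
Let Assumption \ref{ass:mom} hold.
\begin{enumerate}[label=(\roman*)]
\item If $(A,X_1,X_2)$ is polynomially complete, Assumption \ref{ass:rank} holds in both versions.
\item In the common version, let $X_t=(Y_{t-1},W_t')'$, let $Z$ include $(Y_0,W_1,W_2)$, and let $\gamma(\cdot)$ be the coefficient on the lagged outcome. If $(A,Y_0,W_1,W_2)$ is polynomially complete and $\int\gamma^j\neq1$ for all $j\geq1$, Assumption \ref{ass:rank} holds.
\item Let $V$ be a subvector of $Z$ with finite moments, and let $A=g(Z)+\nu$ with $\nu$ independent of $Z$. Then $(A,V)$ is polynomially complete unless a nonzero polynomial in $(g(Z),V)$ vanishes a.s.
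\item Suppose that $Z$ has no atoms and that the requirement in Assumption \ref{ass:rank} holds for pairs that do not involve $a$. Then Assumption \ref{ass:rank} holds with $A+g(Z)$ in place of $A$ for all $g$ in a dense $G_\delta$ subset of $L^\infty$. Likewise, if $V$ is a subvector of $Z$ with a density and finite moments, $(A+g(Z),V)$ is polynomially complete for all $g$ in such a set.
\end{enumerate}
\end{proposition}

For example, take a strictly exogenous scalar regressor whose history has a density. Parts (i) and (iii) cover $A=\lambda\overline X+\nu$ with $\lambda\neq0$ when the regressor is observed in three or more periods. With two periods they cover $A=\tanh(\overline X)+\nu$. Part (ii) covers quantile autoregressions with $|\gamma(\tau)|<1$.

Part (iv) applies under any form of feedback. Its hypothesis says that the instruments are relevant for polynomials in the regressors. This is necessary for Assumption \ref{ass:rank}, and the proposition shows that it is generically sufficient. The shifted effect belongs to a valid structure as long as the right side of \eqref{eq:model} remains nondecreasing in $\tau$.

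\subsection{Neither assumption can be dropped}

Assumption \ref{ass:rank} does exclude some simple designs. With $Z=(X_1,X_2)$ it fails when $\E[A\mid Z]$ is constant, or is linear in $X_1+X_2$. We do not claim that identification is lost in all such designs, but it can be lost in a textbook one.

\begin{example}[Failure without the rank condition]
Let $Z=(X_1,X_2)$ be uniform on $[1,2]^2$, and set
\[
\mu=\tfrac34(X_1+X_2),\qquad \omega=\tfrac3{16}(X_1+3X_2)(3X_1+X_2).
\]
Then $(\mu+X_t/2)^2=\omega+X_t^2$ for $t=1,2$. Consider
\[
Y_t=A+X_t\varepsilon_t\qquad\text{and}\qquad Y_t=\wt A+(\wt A+X_t/2)\wt\varepsilon_t .
\]
In the first, $A\mid Z\sim N(\mu,\omega)$ and the $\varepsilon_t$ are standard normal, independent of each other and of $(A,Z)$. In the second, $\wt A=\mu$ and, given $Z$, the $\wt\varepsilon_t$ are standard bivariate normal with correlation $\omega/\{(\omega+X_1^2)(\omega+X_2^2)\}^{1/2}$. Both structures satisfy Assumptions \ref{ass:mom} and \ref{ass:sep}, and both give $(Y_1,Y_2)\mid Z$ the same normal distribution. Their slopes are $\Phi^{-1}(\tau)$ and $\Phi^{-1}(\tau)/2$.
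\end{example}

\begin{example}[Failure without separation]
Let $|X_t|\leq1$ and $Y_t=4U_t-2+X_t\sin(\pi U_t)+A$, where $A=\wt A+4B-2$. Here $B$ is a fair coin, the $U_t$ are uniform, and $B$, $(U_1,U_2)$, and $(X_1,X_2,Z,\wt A)$ are independent. With $\wt U_t=(U_t+B)/2$,
\[
Y_t=8\wt U_t-4+X_t|\sin(2\pi\wt U_t)|+\wt A .
\]
Both representations are increasing in the rank and satisfy Assumption \ref{ass:mom} when $\wt A$ has finite moments. Assumption \ref{ass:rank} can be arranged by Proposition \ref{prop:rank}. The slope functions differ, and the second violates Assumption \ref{ass:sep}.
\end{example}

\section{Estimation and limit theory}
\label{sec:est}

\subsection{First-step instrumental-variable regressions}

Let $m_k(y,x)$ list the monomials in $\mathcal P_k$ that involve $x$. In the common version, set
\[
D_k=Y_2^k-Y_1^k,\qquad M_k=m_k(Y_2,X_2)-m_k(Y_1,X_1).
\]
In the period-specific version, set $D_k=Y_2^k$, and let $M_k$ stack $m_k(Y_2,X_2)$ and all monomials in $(Y_1,X_1)$ of degree at most $k$.

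\begin{proposition}[Linear moment restrictions]
\label{prop:iv}
Under Assumptions \ref{ass:mom} and \ref{ass:rank}, for each $k\geq1$ the equation
\begin{equation}
\E[D_k-M_k'\pi\mid Z]=0
\label{eq:iv}
\end{equation}
has a unique solution $\pi_k=\pi_k(\theta)$. It is a known continuous function of finitely many moments of $\theta_1(U)$ and $\theta_2(U)$. Every moment of $\beta_2(U)$ of order $k$ is a known polynomial in $(\pi_1,\ldots,\pi_k)$.
\end{proposition}

The periods can be interchanged to treat $\beta_1$. With a scalar regressor in the common version, $\pi_1=\int\beta$. The degree-two equation regresses $\Delta(Y^2)$ on $\Delta(XY)$, $\Delta(X^2)$, and $\Delta X$. If the first two coefficients are $\pi_{xy}$ and $\pi_{xx}$, then
\[
\operatorname{Var}\{\beta(U)\}=\pi_{xx}+\pi_{xy}\pi_1-\pi_1^2 .
\]
This quantity is zero exactly when the slope is constant.

Given $n$ independent and identically distributed individuals, we estimate \eqref{eq:iv} by the kernel criterion of \citet{lp2013} with a fixed bandwidth, which avoids a choice of instrument functions. With $\kappa(z)=\exp(-\|z\|^2/2)$, let
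\[
\widehat\pi_k=\Big\{\sum_{i\neq j}\kappa(Z_i-Z_j)M_{ki}M_{kj}'\Big\}^{-1}\sum_{i\neq j}\kappa(Z_i-Z_j)M_{ki}D_{kj},
\]
using a generalized inverse if needed.

\subsection{Minimum distance}

Let $\Theta$ be a set of coefficient functions that contains the true $\theta$. The second-step estimator $\widehat\theta$ is a measurable minimizer over $\vartheta\in\Theta$ of
\begin{equation}
\sum_{k\geq1}2^{-k}\min\{1,\|\widehat\pi_k-\pi_k(\vartheta)\|\}.
\label{eq:md}
\end{equation}

\begin{assumption}[Parameter space]
\label{ass:space}
The set $\Theta$ is compact in a metric $d$ under which every moment of $\vartheta_t(U)$ is continuous. Its elements satisfy Assumptions \ref{ass:mom}(b)--(d) and \ref{ass:sep}. For each $t$ there is a nonempty open set of $(x,a)$ on which $(1,x',a)\vartheta_t(\cdot)$ is nondecreasing for every $\vartheta\in\Theta$.
\end{assumption}

For bounded coefficient functions, $d$ may be the uniform metric.

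\begin{theorem}[Limit theory with fixed $T$]
\label{thm:est}
Let Assumptions \ref{ass:mom} and \ref{ass:rank} hold.
\begin{enumerate}[label=(\roman*)]
\item Put $h_k(z)=\E[\kappa(Z-z)M_k]$ and $G_k=\E[h_k(Z)M_k']$. Then $G_k$ is positive definite and
\[
\sqrt n(\widehat\pi_k-\pi_k)=G_k^{-1}\frac1{\sqrt n}\sum_{i=1}^nh_k(Z_i)(D_{ki}-M_{ki}'\pi_k)+o_p(1).
\]
The plug-in estimators of any finite set of moments of $\beta_2(U)$ are $\sqrt n$-consistent and jointly asymptotically normal.
\item If Assumption \ref{ass:space} also holds, then $d(\widehat\theta,\theta)\toP0$.
\end{enumerate}
\end{theorem}

We claim no rate in part (ii). Recovering a function from its moments is ill-posed, and convergence should be expected to be slow.

\section{Two individual effects}
\label{sec:two}

One might hope that additional periods would accommodate additional effects, as they do in linear factor models for the mean. For quantiles they do not. Let $X=(X_1,\ldots,X_T)$ be the history of a scalar regressor, let $A=(A_1,A_2)$, and consider
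\begin{equation}
Q_\tau(Y_t\mid X,A)=X_t\beta(\tau)+A_1+\beta(\tau)A_2,\qquad t=1,\ldots,T .
\label{eq:two}
\end{equation}
Equivalently, $Y_t=A_1+(A_2+X_t)\varepsilon_t$, where $\varepsilon_t$ has conditional quantile function $\beta$. This is a favorable case: the regressor is strictly exogenous, the coefficients are common across periods, and there is only one unknown function, which is monotone.

\begin{theorem}[No finite $T$ suffices]
\label{thm:two}
Fix $T\geq2$ and let $X$ have any distribution on $[0,1]^T$. Let $A\mid X=x$ have a positive density $f(\cdot\mid x)$ on $\R\times[1,2]$ whose logarithm is Lipschitz, uniformly in $x$. Let the $\varepsilon_t$ be independent standard Laplace variables, independent of $(X,A)$. Fix $\tau_0\in(0,1)$.

For every $b$ in some neighborhood of $\beta(\tau_0)$, there is a structure of the form \eqref{eq:two} that generates the same joint distribution of $(Y_1,\ldots,Y_T,X)$ and has a continuous, strictly increasing slope function with $\wt\beta(\tau_0)=b$. Its effects have a conditional density between $f/2$ and $2f$.
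\end{theorem}

The density $f$ may depend on $x$ as richly as one likes, so the failure is not due to weak instruments. A count suggests the cause. At each degree $k$, the $T$ periods supply $T$ new marginal moments. A scalar effect adds one unknown moment, whereas two effects add $k+1$. The proof builds an exact compensating change in $f$ for a change in $\beta$. It then chooses the serial dependence so that the joint distribution, and not only the marginals, is preserved.

\section{Conclusion}
\label{sec:conc}

Quantile-varying slopes destroy the stationarity of residuals, but they leave a family of stationary polynomials intact. With a scalar individual effect, and under rank and separation conditions, this family identifies the intercept, slope, and loading processes from two periods. It requires no model of serial dependence or feedback. With location and scale effects, no finite panel is enough, and point identification must come from a further assumption, such as a restriction on dependence over time.

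\appendix

\section{Proofs}

\subsection{Proofs for Section \ref{sec:poly}}

\begin{proof}[Proof of Lemma \ref{lem:K}]
The image of $y^jx^\alpha$ under $K_t$ is $x^\alpha\int(c_t+x'\beta_t+\rho_ta)^j$. It has total degree at most $j+|\alpha|$, and it equals $a^jx^\alpha\int\rho_t^j$ plus terms of lower degree in $a$. Hence $K_t$ is triangular on $\mathcal P_k$ with nonzero diagonal. Commutation is immediate from \eqref{eq:K}. By \eqref{eq:model}, the conditional law of $Y_t$ is that of $c_t(U)+X_t'\beta_t(U)+\rho_t(U)A$ with $U$ independent of $(X_t,Z,A)$. So $Y_t$ has finite moments and
\begin{equation}
\E[P(Y_t,X_t)\mid X_t,Z,A]=(K_tP)(A,X_t).
\label{eq:cond}
\end{equation}
Take $P=K_t^{-1}\varphi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:obs}]
The map $(P_1,P_2)\mapsto(K_1P_1,K_2P_2)$ is a linear bijection of the admissible pairs in $\mathcal P_k^2$. By \eqref{eq:cond}, it carries $\mathcal N_k$ onto the pairs that solve the equation in Assumption \ref{ass:rank}. Those solutions always include the $(k+1)$-dimensional space of pairs $(\varphi,\varphi)$, and the assumption says that there are no others.
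\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}[No affine relation]
\label{lem:affine}
Let Assumptions \ref{ass:mom} and \ref{ass:rank} hold, and let $\ell(a,x)$ be affine. Suppose $\E[\ell(A,X_t)\mid X_t,Z]=0$ a.s., for both $t$ in the common version or for one $t$ in the period-specific version. Then $\ell=0$.
\end{lemma}

\begin{proof}
Let $P$ be $\ell$ times the first coordinate of $x$. Then $\E[P(A,X_t)\mid Z]=0$ for the relevant $t$. Apply Assumption \ref{ass:rank} to $(P,P)$, or to the pair with $P$ in position $t$ and zero in the other position. It follows that $P$ does not involve $x$, so $\ell=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the structures differ by a linear map.}
The spaces $\mathcal N_k$ are the same under both structures. By Proposition \ref{prop:obs}, the second structure also satisfies Assumption \ref{ass:rank}, and
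\begin{equation}
\{(K_1^{-1}\varphi,K_2^{-1}\varphi):\varphi\in\R[a]\}=\{(\wt K_1^{-1}\varphi,\wt K_2^{-1}\varphi):\varphi\in\R[a]\}.
\label{eq:same}
\end{equation}
Thus there is a linear bijection $L$ of $\R[a]$ with $\wt K_tK_t^{-1}\varphi=L\varphi$ for both $t$. Extend $L$ to $\R[a,x]$ by applying it to the coefficient of each $x^\alpha$. Since $\wt K_tK_t^{-1}$ commutes with multiplication by $x^\alpha$,
\begin{equation}
\wt K_t=LK_t,\qquad t=1,2.
\label{eq:L}
\end{equation}
Applying \eqref{eq:L} to the constant polynomial gives $L1=1$. Applying it to $y$ with $t=1$, setting $x=0$, and using Assumption \ref{ass:mom}(d) gives $La=a$.

\emph{Step 2: conditioning on the slope.}
Apply \eqref{eq:L} to $y^{m+|\alpha|}$ and compare the coefficients of $x^\alpha$. Taking linear combinations over $m$ and $\alpha$, we obtain
\begin{equation}
\int g(\wt\beta_t)\,\varphi(\wt c_t+\wt\rho_ta)\,d\tau
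=\int g(\beta_t)\,L[\varphi(c_t+\rho_t\,\cdot\,)](a)\,d\tau
\label{eq:key}
\end{equation}
for all polynomials $g$ on $\R^p$ and $\varphi$ on $\R$, and all $a\in\R$.

Fix $\varphi$ and $a$. The factors that multiply $g$ are polynomials in $(\wt c_t,\wt\rho_t)$ and $(c_t,\rho_t)$ respectively. By Assumption \ref{ass:mom}(b), each side of \eqref{eq:key} therefore integrates $g$ against a finite signed measure on $\R^p$ whose total variation has an exponential moment. The Fourier transforms of the two measures are real-analytic on $\R^p$ and have the same derivatives at zero, so the measures coincide. Hence \eqref{eq:key} holds for every bounded Borel $g$. Taking $\varphi=1$ proves (i).

\emph{Step 3: $L$ is the identity.}
Take $t$ and $\tau^*$ from Assumption \ref{ass:sep} for the first structure, and let $B_n$ be the ball of radius $1/n$ around $\beta^*$. The set $\{\tau:\beta_t(\tau)\in B_n\}$ has positive measure and shrinks to $\tau^*$. Use $g=\1_{B_n}$ in \eqref{eq:key} and divide by this measure, which by (i) is the same for both structures. Then
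\begin{equation}
\E\big[\varphi\{\wt c_t(U)+\wt\rho_t(U)a\}\mid\wt\beta_t(U)\in B_n\big]\longrightarrow L[\varphi(c^*+\rho^*\,\cdot\,)](a).
\label{eq:limit}
\end{equation}
Since $\rho^*\neq0$, every nonnegative polynomial has the form $\varphi(c^*+\rho^*\,\cdot\,)$ with $\varphi\geq0$. So $L$ maps nonnegative polynomials to nonnegative polynomials. Under the hypothesis of (ii) the two structures can be interchanged, and $L^{-1}$ has the same property.

Let $\omega=L(a^2)-a^2$ and $\bar\omega=L^{-1}(a^2)-a^2$. Because $L$ fixes $1$ and $a$, we have $\omega(a_0)=L[(\,\cdot-a_0)^2](a_0)\geq0$ for every $a_0$. Likewise $\bar\omega\geq0$. But then $-\omega=L\bar\omega\geq0$, so $\omega=0$.

We finish as in Korovkin's theorem. The functional $\Lambda\varphi=(L\varphi)(a_0)$ is positive and annihilates $(\,\cdot-a_0)^2$. By the Cauchy--Schwarz inequality it annihilates every polynomial multiple of $(\,\cdot-a_0)$. Since $\Lambda1=1$, we get $\Lambda\varphi=\varphi(a_0)$, so $L$ is the identity. By \eqref{eq:key}, $\wt\theta_t(U)$ and $\theta_t(U)$ have the same moments for each $t$. By Assumption \ref{ass:mom}(b), they have the same distribution.

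\emph{Step 4: from distributions to functions.}
Since $\wt K_t=K_t$, equation \eqref{eq:stationary} shows that the $k$th conditional moments of $A$ and $\wt A$ given $(X_t,Z)$ both equal $\E[(K_t^{-1}a^k)(Y_t,X_t)\mid X_t,Z]$. If $\E e^{\eta|A|}<\infty$, the conditional law of $A$ is almost surely determined by its moments. This proves the claims about the effect.

Let $\mathcal M_t$ be the closed convex set of $(x,a)$ for which $(1,x',a)\theta_t(\cdot)$ is nondecreasing, and define $\wt{\mathcal M}_t$ likewise. These sets contain $(X_t,A)$ and $(X_t,\wt A)$ almost surely. By convexity, both contain $(X_t,\overline A_t)$, where $\overline A_t$ is the common conditional mean of the effects given $(X_t,Z)$. At such a point, $(1,X_t',\overline A_t)\theta_t(\cdot)$ and $(1,X_t',\overline A_t)\wt\theta_t(\cdot)$ are nondecreasing, left-continuous, and equally distributed. They are therefore the same function. For each $\tau$, Lemma \ref{lem:affine} applies to $\ell(a,x)=(1,x',a)\{\theta_t(\tau)-\wt\theta_t(\tau)\}$ and gives $\theta_t(\tau)=\wt\theta_t(\tau)$. This proves (ii).

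\emph{Step 5: proof of (iii).}
It suffices to show again that $L$ is the identity. Equation \eqref{eq:limit} still holds. It shows that each moment of $(\wt c_t(U),\wt\rho_t(U))$ given $\wt\beta_t(U)\in B_n$ is bounded in $n$. Along a subsequence, these conditional laws converge weakly and with all moments. Write the limit as the law of $(c^*+\rho^*\xi_0,\rho^*\xi_1)$. Then
\[
(L\varphi)(a)=\E\,\varphi(\xi_0+\xi_1a).
\]
By \eqref{eq:key} and Assumption \ref{ass:mom}(b), $\wt\theta_t(U)$ is distributed as $(c_t(U)+\rho_t(U)\xi_0,\ \beta_t(U),\ \rho_t(U)\xi_1)$, with $\xi=(\xi_0,\xi_1)$ independent of $U$. By continuity, its support $\mathcal S$ contains the curve
\[
\Gamma_e=\{(c_t(\tau)+\rho_t(\tau)e_0,\ \beta_t(\tau),\ \rho_t(\tau)e_1):0<\tau<1\}
\]
for every $e$ in the support of $\xi$.

Consider the points $(x,a)\in\wt{\mathcal M}_t$ at which $c_t+x'\beta_t$ tends to $-\infty$ as $\tau\to0$ and to $+\infty$ as $\tau\to1$. They form a convex set. By full support and boundedness of $\rho_t$, this set contains $(X_t,\wt A)$ almost surely, and it does so for both periods in the common version. By Lemma \ref{lem:affine} it lies in no hyperplane, so it has an interior point $(x,a)$.

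The linear form $(1,x',a)$ maps each $\Gamma_e$ onto $\R$. It is also injective on $\mathcal S$. Indeed, the difference of two points of $\mathcal S$ defines an affine function that does not change sign on $\wt{\mathcal M}_t$, and such a function is zero if it vanishes at an interior point. Hence all the curves $\Gamma_e$ coincide.

By Assumption \ref{ass:sep}, points of $\Gamma_e$ whose slope coordinate tends to $\beta^*$ converge to $(c^*+\rho^*e_0,\beta^*,\rho^*e_1)$. So $\Gamma_e$ determines $e$, and $\xi$ is degenerate. Finally, $La=a$ gives $\xi=(0,1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rank}}

\begin{proof}
(i) Polynomial completeness gives $P_2(a,x_2)=P_1(a,x_1)$ identically. Neither side can then involve a regressor.

(ii) Let a nonzero $P$ solve the equation in Assumption \ref{ass:rank}. Write $P=\sum_{j\leq d}u^jQ_j(a,w)$, where $u$ is the lagged-outcome argument and $Q_d\neq0$. By \eqref{eq:model},
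\[
\E[P(A,Y_1,W_2)-P(A,Y_0,W_1)\mid Z,A]
\]
is a polynomial in $(A,Y_0,W_1,W_2)$. By polynomial completeness it is the zero polynomial. Its coefficient on $y_0^d$ is $Q_d(a,w_2)\int\gamma^d-Q_d(a,w_1)$. Setting $w_1=w_2$ gives $\int\gamma^d=1$, so $d=0$. The same coefficient then shows that $Q_0$ does not involve $w$.

(iii) We have $\E[P(A,V)\mid Z]=\overline P(g(Z),V)$, where $\overline P(a,v)=\E P(a+\nu,v)$. The polynomials $\overline P$ and $P$ have the same leading coefficient in $a$, so $\overline P\neq0$ whenever $P\neq0$.

(iv) Fix $k\geq1$. Choose a basis of the admissible pairs of polynomials in $x$ of degree at most $k$, consisting of $(1,1)$ and pairs $(p_{1l},p_{2l})$. Put $\Delta_l=p_{2l}(X_2)-p_{1l}(X_1)$ and $h_l=\E[\Delta_l\mid Z]$. By hypothesis, the vector $h$ has $\E[hh']$ nonsingular. Assumption \ref{ass:rank} holds for $A+g(Z)$ if and only if, for every $k$, the variables
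\[
\E[\{A+g(Z)\}^j\Delta_l\mid Z],\qquad 0\leq j\leq k,\ \text{all }l,
\]
are linearly independent. Let $d_k(g)$ be their Gram determinant. It is continuous on $L^\infty$ and is a polynomial along every line.

By Lyapunov's theorem, the range of a finite-dimensional atomless vector measure is convex. We can therefore partition the range of $Z$ into $E_0,\ldots,E_k$ with $\E[hh'\1(Z\in E_i)]=\E[hh']/(k+1)$. Let $g_0=i$ on $E_i$. If $\sum_{j,l}v_{jl}g_0^jh_l=0$, then $\sum_jv_{jl}i^j=0$ for all $i$ and $l$, and so $v=0$. Thus the $g_0^jh_l$ are linearly independent. For any $g\in L^\infty$,
\[
\lambda^{-j}\E[(A+g+\lambda g_0)^j\Delta_l\mid Z]\longrightarrow g_0^jh_l\quad\text{in }L^2\text{ as }\lambda\to\infty .
\]
Hence $\lambda\mapsto d_k(g+\lambda g_0)$ is a nonzero polynomial, and the open set $\{d_k\neq0\}$ is dense. Baire's theorem gives the first claim. The second follows by the same argument, with the $\Delta_l$ replaced by all monomials in $V$ of degree at most $k$.
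\end{proof}

\subsection{Proofs for estimation}

\begin{proof}[Proof of Proposition \ref{prop:iv}]
Solutions of \eqref{eq:iv} correspond one-to-one to pairs in $\mathcal N_k$ with $P_2(y,0)=y^k$. The map $P(\cdot,0)\mapsto(K_2P)(\cdot,0)$ is well defined and bijective. So by \eqref{eq:N} there is exactly one such pair, namely the one with
\[
\varphi=\varphi_k,\qquad\varphi_k(a)=\int(c_2+\rho_2a)^k .
\]
Its coefficients come from inverting triangular matrices of moments with nonzero diagonal, which gives continuity.

Let $S_k=K_2^{-1}\varphi_k$, with $S_0=1$. The polynomial $y^k-S_k$ is a combination of the monomials in $m_k$, with coefficients taken from $\pi_k$. Each of these monomials has degree below $k$ in $y$. By induction,
\[
y^k=\sum_{j\leq k}d_{kj}(x)S_j(y,x),
\]
where $\deg d_{kj}\leq k-j$ and the coefficients of $d_{kj}$ are polynomials in $(\pi_1,\ldots,\pi_k)$. Applying $K_2$ gives $\int(c_2+x'\beta_2+\rho_2a)^k=\sum_jd_{kj}(x)\varphi_j(a)$. Comparing terms of degree $k$ in $x$ shows that $\int(x'\beta_2)^k$ is the degree-$k$ part of $d_{k0}$.
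\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
(i) Since $\kappa$ is the characteristic function of the standard normal law $\Phi$ on the space of instruments,
\[
v'G_kv=\int\big|\E[v'M_ke^{\mathrm is'Z}]\big|^2\,d\Phi(s).
\]
This vanishes only if $\E[v'M_k\mid Z]=0$, and then $v=0$ by uniqueness in Proposition \ref{prop:iv}.

Let $e_k=D_k-M_k'\pi_k$. After division by $n(n-1)$, the matrix in $\widehat\pi_k$ is a U-statistic that converges to $G_k$. The error $\widehat\pi_k-\pi_k$ is its inverse times the U-statistic with square-integrable kernel $\kappa(Z_i-Z_j)M_{ki}e_{kj}$. The conditional mean of this kernel is zero given individual $i$ and is $h_k(Z_j)e_{kj}$ given individual $j$. Hoeffding's decomposition yields the expansion. The last claim follows from the central limit theorem and the delta method.

(ii) Criterion \eqref{eq:md} differs from the continuous function
\[
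\vartheta\mapsto\sum_k2^{-k}\min\{1,\|\pi_k(\theta)-\pi_k(\vartheta)\|\}
\]
by at most $\sum_k2^{-k}\min\{1,\|\widehat\pi_k-\pi_k\|\}=o_p(1)$, uniformly on $\Theta$. By compactness it suffices to show that this function vanishes only at $\theta$.

Suppose $\pi_k(\vartheta)=\pi_k(\theta)$ for all $k$. For either parameter value the $\varphi_k$ form a basis of $\R[a]$, so \eqref{eq:same} holds with $\wt\theta=\vartheta$. From that point on, Steps 1--3 of the proof of Theorem \ref{thm:main} use only properties of the coefficient functions. Hence $\vartheta_t(U)$ and $\theta_t(U)$ have the same distribution. As in Step 4, $(1,x',a)\{\vartheta_t-\theta_t\}=0$ on the open set in Assumption \ref{ass:space}, and so $\vartheta=\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

We condition on $X=x$ and suppress it. All constants are uniform in $x\in[0,1]^T$, and all constructions are measurable in $x$. Write $a=(m,v)$ and $a'=(m',w)$ for points of $\R\times[1,2]$.

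Let $N$ be an even integer and $\chi$ a smooth function with compact support. With $\sigma_t=v+x_t\in[1,3]$, define
\[
q_t(y\mid a)=\frac{e^{-|y-m|/\sigma_t}}{2\sigma_t},\qquad
\dot q_t(y\mid a)=\frac1{\sigma_t}\chi^{(N)}\Big(\frac{y-m}{\sigma_t}\Big).
\]
Choose $r>0$ so that $\chi$ vanishes outside $[-r/3,r/3]$. The next lemma shows that the perturbation $\dot q_t$ of the error density can be reproduced, in all periods at once, by a local signed perturbation of the effects.

\begin{lemma}[Compensation]
\label{lem:comp}
There is an even $N\geq2$, depending only on $T$, with the following property. For every $\chi$ there is a bounded real kernel $J(a,a')$, vanishing for $|m-m'|>r$, such that
\begin{equation}
\int J(a,a')\,q_t(y\mid a')\,da'=\dot q_t(y\mid a)\qquad\text{for all }y,\ a,\text{ and }t=1,\ldots,T.
\label{eq:comp}
\end{equation}
In particular, $\int J(a,a')\,da'=0$.
\end{lemma}

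\begin{proof}
Let $\zeta$ be an indeterminate and $\mathcal R=\R[x_1,\ldots,x_T,\zeta]$. Put
\[
\Pi(w,\zeta)=\prod_{l=1}^T\{(w+x_l)^2+\zeta\},\qquad\Pi_t=\Pi/\{(w+x_t)^2+\zeta\}.
\]
We first find $\omega_0,\ldots,\omega_{T-1}\in\mathcal R[w]$ with
\begin{equation}
\int_1^2\omega_n(w,\zeta)\,\Pi_t(w,\zeta)\,dw=x_t^n\qquad\text{for all }t.
\label{eq:dual}
\end{equation}
For $P\in\mathcal R[w]$ of degree at most $2T-2$, let $\lambda_n(P)$ be the coefficient of $w^{-n-2}$ in the expansion of $P/\Pi$ in powers of $1/w$. Since $\Pi$ is monic in $w$, the map $\lambda_n$ is $\mathcal R$-linear with values in $\mathcal R$. Expanding $\Pi_t/\Pi=\sum_{j\geq0}(-\zeta)^j(w+x_t)^{-2j-2}$ gives
\[
\lambda_n(\Pi_t)=\sum_{2j\leq n}\binom{n+1}{2j+1}(-\zeta)^j(-x_t)^{n-2j}.
\]
This is $(n+1)(-x_t)^n$ plus lower powers of $x_t$, with coefficients in $\R[\zeta]$ that do not depend on $t$. So some $\R[\zeta]$-linear combination $\lambda_n'$ of $\lambda_0,\ldots,\lambda_n$ satisfies $\lambda_n'(\Pi_t)=x_t^n$ for all $t$. Take real polynomials $e_0,\ldots,e_{2T-2}$ with $\int_1^2e_i(w)w^j\,dw=\1(i=j)$ for $j\leq2T-2$. Then $\omega_n=\sum_i\lambda_n'(w^i)e_i(w)$ satisfies \eqref{eq:dual}. Let $d$ be the largest degree in $\zeta$ among the $\omega_n$, and set $N=2(T+d)$.

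By translation invariance we may take $m=0$. Then $\dot q_t(\cdot\mid a)$ is the $N$th derivative in $y$ of $(v+x_t)^{N-1}\chi\{y/(v+x_t)\}$. Interpolate this function of the regressor at $x_1,\ldots,x_T$, in the Hermite sense if values repeat:
\[
(v+x_t)^{N-1}\chi\{y/(v+x_t)\}=\sum_{n<T}\psi_n(y)\,x_t^n\qquad\text{for all }t.
\]
The $\psi_n$ depend on $(v,x)$, are smooth in $y$, and vanish outside $[-r,r]$. Each of their $y$-derivatives is bounded uniformly in $(v,x)$, because divided differences are bounded by derivatives.

Let a hat denote the Fourier transform in the location variable, with frequency $s$. Define $J(a,a')=j(m'-m,w)$ by
\[
\widehat j(s,w)=\sum_{n<T}s^2\,\Pi(w,s^{-2})\,\omega_n(w,s^{-2})\,(\mathrm is)^N\,\widehat\psi_n(s).
\]
By the choice of $N$, the multiplier of $\widehat\psi_n$ is a real even polynomial in $s$ with bounded coefficients. So $j$ is a finite combination of derivatives of the $\psi_n$. It is real, bounded, and zero outside $[-r,r]$.

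The transform of $q_t(\cdot\mid0,w)$ is $\{1+s^2(w+x_t)^2\}^{-1}=s^{-2}\Pi_t(w,s^{-2})/\Pi(w,s^{-2})$. By \eqref{eq:dual}, the left side of \eqref{eq:comp} therefore has transform $(\mathrm is)^N\sum_nx_t^n\widehat\psi_n(s)$. This is the transform of $\dot q_t(\cdot\mid a)$. Both sides are continuous in $y$, so \eqref{eq:comp} follows. Integrating it over $y$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
\emph{The new slope.}
Take $N$ from Lemma \ref{lem:comp} and choose $\chi$ with $\chi^{(N-1)}(\beta(\tau_0))\neq0$. Let $F$ be the standard Laplace distribution function and put
\[
\epsilon=\{\tau_0-F(b)\}/\chi^{(N-1)}(b),
\]
which tends to zero as $b\to\beta(\tau_0)$. For small $|\epsilon|$, $F+\epsilon\chi^{(N-1)}$ is a distribution function with a positive continuous density. Its quantile function $\wt\beta$ is continuous and strictly increasing, and $\wt\beta(\tau_0)=b$. Model \eqref{eq:two} with slope $\wt\beta$ says that $Y_t$ has conditional density $q_t+\epsilon\dot q_t$.

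\emph{The new effects.}
The Lipschitz condition gives $f(a')\leq Cf(a)$ whenever $|m-m'|\leq r$. Hence the operator $(\mathcal Jg)(a)=\int g(a')J(a',a)\,da'$ is bounded in the norm $\sup|g|/f$. For small $|\epsilon|$, a Neumann series solves
\begin{equation}
\wt f+\epsilon\mathcal J\wt f=f
\label{eq:ft}
\end{equation}
with $f/2\leq\wt f\leq2f$. Since $J$ integrates to zero in its second argument, $\wt f$ is a probability density.

\emph{The joint distribution.}
Now let $y=(y_1,\ldots,y_T)$, and let $u_a$ be the uniform density on $[m-r,m+r]$. Define the signed densities
\begin{align*}
H(y\mid a,a')&=\sum_tq_t(y_t\mid a')\prod_{l\neq t}u_a(y_l)-(T-1)\prod_lu_a(y_l),\\
H_0(y\mid a)&=\int J(a,a')H(y\mid a,a')\,da'=\sum_t\dot q_t(y_t\mid a)\prod_{l\neq t}u_a(y_l).
\end{align*}
The last equality is Lemma \ref{lem:comp}. The $t$th marginal of $H$ is $q_t(\cdot\mid a')$, and that of $H_0$ is $\dot q_t(\cdot\mid a)$. Set
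\[
\Psi(a,y)=f(a)\prod_tq_t(y_t\mid a)+\epsilon\wt f(a)H_0(y\mid a)-\epsilon\int\wt f(a')J(a',a)H(y\mid a',a)\,da'.
\]

We check three properties. First, $|\dot q_t(\cdot\mid a)|\leq Cq_t(\cdot\mid a)$, and $u_{a'}\leq Cq_t(\cdot\mid a)$ for every $t$ when $|m-m'|\leq r$. So the last two terms of $\Psi$ are bounded by a constant multiple of $|\epsilon|$ times the first, and $\Psi\geq0$ for small $|\epsilon|$.

Second, the last two terms cancel after integration over $a$, by the definition of $H_0$. Thus $\Psi$ is a probability density whose $y$-marginal is the true conditional density of $(Y_1,\ldots,Y_T)$.

Third, by \eqref{eq:ft}, the $(a,y_t)$-marginal of $\Psi$ is
\[
fq_t+\epsilon\wt f\dot q_t-\epsilon(\mathcal J\wt f)q_t=\wt f\,(q_t+\epsilon\dot q_t).
\]
Under $\Psi$ the effects therefore have density $\wt f$, and \eqref{eq:two} holds with slope $\wt\beta$ in every period.
\end{proof}

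\end{document}
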